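# The Complexity of Deciding the Sample Complexity of PAC Learning, with and without a Bound on the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of agnostic PAC learning is known to be decidable in the finite setting. We show that this decision problem is NEXP-complete. Hardness holds for a single feature and an explicitly listed loss. The upper bound extends, under a bound on the support of the probabilities, to infinite classes defined by comparisons, such as unions of intervals, boxes and decision trees. For these classes we then remove the bound on the support. The exact sample complexity remains computable at all accuracies and confidences at which it does not jump, but the problem as a whole becomes undecidable.

## 1 Introduction

Learnability can be independent of ZFC, as shown in [Ben-David et al. 2019] for learning the maximum (EMX) and in [Ben-David et al. 2026] for positive-only learning. In response to the first result, [Gandolfi 2020, Theorem 2.1] stated that the exact sample complexity of agnostic PAC learning is decidable when the probabilities have uniformly bounded support. The proof writes the failure of a learner as a system of polynomial relations and applies the Tarski–Seidenberg Theorem. It runs through all learners and all sets of samples, so even for a fixed class it is at least doubly exponential in the sample size.

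This leaves open how hard the problem is, and whether the bound on the support is needed. We answer both questions.

First, the problem is NEXP-complete (Theorem 2.1). A learner can be replaced by a table of counts which, for a fixed class and support bound, is checked in time polynomial in the sample size. This applies also to infinite classes defined by comparisons of real numbers. Conversely, a loss matrix of polynomial size can force a learner to solve a constraint problem of exponential size. In particular, the problem is unconditionally outside NP.

Second, for classes defined by comparisons the bound on the support can be dropped, except at the jumps of the sample complexity. No algorithm handles all the jumps (Theorem 5.1).

For classification, the sample complexity is known up to constant factors [Hanneke 2016; Mathiasen et al. 2026] in terms of the VC dimension, which for a listed class is computable in quasi-polynomial time [Papadimitriou and Yannakakis 1996]. Such bounds do not give exact values. The compactness theorem of [Asilis et al. 2024] reduces transductive sample complexity to that of all finite projections, but gives no decision procedure. The undecidability results of [Caro 2021; Sterkenburg 2022] concern whether a class is learnable at all, whereas all classes in Theorem 5.1 are learnable.

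The polynomial formulation we use is that of [Gandolfi 2020]. The passage to invariant solutions by Ramsey theory follows [Bodirsky and Pinsker 2011; Klin et al. 2015], and was applied to learners in [Alon et al. 2019]. Lemma 3.3 is in the spirit of [Motzkin and Straus 1965], and Lemma 5.2 is a variant of results in [Hatami and Norin 2011; Acevedo et al. 2023]. The main new ingredient is the reduction of Section 3, from which both lower bounds follow.

## 2 Certificates of learnability and sample complexity

Let $\mathcal X$ be a set of features, $\mathcal Y$ a finite set of labels, $L:\mathcal Y\times\mathcal Y\to\mathbb Q\cap[0,1]$ a loss, and $\emptyset\ne\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Put $\ell(h,(x,y))=L(h(x),y)$, and let $\mathcal E_P(h)$ be its mean under $P$. Let $\mathcal P_n$ be the set of probabilities on $\mathcal X\times\mathcal Y$ supported on at most $n$ points, and let $\mathcal P_\infty=\bigcup_n\mathcal P_n$.

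Given $\epsilon,\delta>0$, a hypothesis $h$ is *bad* for $P$ if $\mathcal E_P(h)>\min_{h'\in\mathcal H}\mathcal E_P(h')+\epsilon$. A map $G:(\mathcal X\times\mathcal Y)^m\to\mathcal H$ is an *$(m,\epsilon,\delta)$-learner* for $\mathcal P_n$ if
$$P^m\{S: G(S)\text{ is bad for }P\}\le\delta\qquad\text{for all }P\in\mathcal P_n. \tag{1}$$
The **sample complexity** $m_{\mathcal H}(\epsilon,\delta,n)$ is the least $m$ for which such a learner exists. Since observations can be discarded, one then exists for every larger $m$.

We consider three kinds of classes.

- **(F)** $\mathcal X$ is a listed finite set, and $\mathcal H$ is either listed or equal to $\mathcal Y^{\mathcal X}$.
- **(A)** $\mathcal X$ is any infinite set and $\mathcal H=\mathcal Y^{\mathcal X}$.
- **(O)** $\mathcal X=\mathbb R^d$, and a given Boolean circuit computes a label $h_\theta(x)$ from the comparisons ($<$, $=$) among the coordinates of $(x,\theta)\in\mathbb R^{d+k}$. The class $\mathcal H$ is the pointwise closure of $\{h_\theta\}$: it consists of the functions that agree with some $h_\theta$ on each finite set. We call it an *order class*.

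Unions of a given number of intervals or axis-parallel boxes, and decision trees with a given number of threshold nodes, give order classes. The closure adds their open, closed and unbounded variants. Finite choices, such as the coordinate tested at a node, are encoded by comparing extra parameters.

In the input, $L$ is listed, the rationals $\epsilon,\delta$ and the integer $m$ are in binary, and $n,d,k$ are in unary.

**Theorem 2.1.** *For classes of kinds (F), (A), (O) and finite $n$, deciding whether $m_{\mathcal H}(\epsilon,\delta,n)\le m$ is NEXP-complete. It is NEXP-hard under polynomial-time many-one reductions already for $|\mathcal X|=1$, $\mathcal H=\mathcal Y^{\mathcal X}$, $n=|\mathcal Y|$, $\epsilon=1/3$ and $m$ in unary.*

*Proof.* Hardness is proved in Section 4. We prove membership in four steps. The *type* $\alpha$ of a sample is its vector of multiplicities, and a *trace* is the restriction of a hypothesis to a finite set.

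*Step 1: one support.* Fix a set $U$ of at most $n$ observations, and list the $K\le|\mathcal Y|^n$ traces of $\mathcal H$ on its features. Suppose we know the number $C(\alpha,h)$ of samples in $U^m$ of type $\alpha$ on which the output of $G$ has trace $h$. These numbers have $O(m\log(n+1))$ bits.

For a probability vector $p$ on $U$, the set $B$ of bad traces is determined by the signs of the $K^2$ affine functions $\mathcal E_p(h)-\mathcal E_p(h')-\epsilon$. Any $s$ affine functions on $\mathbb R^n$ realize at most $(2s+1)^n$ sign vectors. We list those realized on the simplex by linear programming, adding one function at a time. For each sign vector we ask whether it is compatible, on the simplex, with
$$\sum_{h\in B}\sum_\alpha C(\alpha,h)\,p^\alpha>\delta .$$
By [Renegar 1992, Theorem 1.1], solvability of $s\ge2$ polynomial equations and inequalities in $n$ real variables, of degree at most $D\ge2$ and with $\tau$-bit integer coefficients, is decidable in time $\tau^{O(1)}(sD)^{O(n)}$. So (1) can be checked for all $P$ on $U$ in time $(Kn(m+2))^{O(n)}$ times a polynomial in the input length.

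*Step 2: kind (F).* Only types with at most $n$ distinct observations occur, and there are exponentially many of them. For each such $\alpha$ and each $h\in\mathcal H$, guess the number of samples of type $\alpha$ sent to $h$. The guess comes from a map $G$ exactly when, for every $\alpha$, these nonnegative integers add up to the multinomial coefficient of $\alpha$. Check this, and apply Step 1 to each of the exponentially many $U$.

*Step 3: invariant learners.* Consider kind (O). The *pattern* of $(S,x)$ consists of the labels in $S$ and the comparisons among all coordinates of $S$ and $x$. Call $G$ *invariant* if $G(S)(x)$ depends only on this pattern. We show that if a learner $G$ for $\mathcal P_n$ exists, then an invariant one exists.

Color each $(m+1)d$-element subset of $\mathbb N$ by the table of all values $G(S)(x)$ with coordinates in that subset, naming coordinates by their ranks. Ramsey's Theorem gives an infinite homogeneous set $I\subseteq\mathbb N$. If $(S,x)$ has coordinates in $I$, these form an initial segment of some $(m+1)d$-element subset of $I$. Hence $G(S)(x)$ depends only on the pattern. All patterns occur in $I$, so this rule defines an invariant map $G^*$ on all samples.

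Let $E\subset\mathbb R$ be finite, and let $\sigma$ be an increasing bijection of $\mathbb R$ with $\sigma(E)\subset I$, acting coordinatewise. For $S$ with coordinates in $E$ we have
$$G^*(S)=G(\sigma S)\circ\sigma\quad\text{on }E^d. \tag{2}$$
Since $h_\theta\circ\sigma=h_{\sigma^{-1}\theta}$, composition with $\sigma$ permutes $\mathcal H$. Since $\mathcal H$ is closed and $E$ can be arbitrarily enlarged, (2) gives $G^*(S)\in\mathcal H$. It also shows that, if $P$ has coordinates in $E$, the failure probability of $G^*$ under $P$ equals that of $G$ under $\sigma P$. Thus $G^*$ is a learner.

For kind (A), order $\mathcal X$ linearly so that it contains a copy of $\mathbb N$. Repeat the argument with $d=1$ and with increasing maps $\sigma:E\to I$. The resulting rule is a learner on every linearly ordered set. So the answer does not depend on the infinite set $\mathcal X$, and we may take $\mathcal X=\mathbb R$.

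*Step 4: kinds (A) and (O).* Call $f$ a *step function over* $T=\{1,\dots,s\}$ if $f(x)$ depends only on the comparisons among the coordinates of $x$ and the elements of $T$. An invariant learner amounts to choosing, for each $s$ and each sample whose set of coordinates is exactly $T$, a step function over $T$ that lies in $\mathcal H$. Only $s\le nd$ matters. We claim that these step functions can be listed in exponential time. For kind (A) there are $|\mathcal Y|^{2s+1}$ of them.

For kind (O), let $E$ consist of $T$ and of $(k+1)d$ points in each component of $\mathbb R\setminus T$. A step function $f$ is determined by its values on $E^d$. We show that $f\in\mathcal H$ if and only if $f=h_\theta$ on $E^d$ for some $\theta$. Necessity is the definition of $\mathcal H$.

For sufficiency, note that by pigeonhole each component of $\mathbb R\setminus T$ contains an open interval with $d$ points of $E$ and no coordinate of $\theta$. Let $V$ be the union of $T$ and one such interval per component. Every $x\in V^d$ has the same comparisons, internally and with $T$ and $\theta$, as some point of $E^d$. Hence $f=h_\theta$ on $V^d$. Any finite set of reals is moved into $V$ by an increasing bijection $\sigma$ fixing $T$. As $f=f\circ\sigma$, the function $f$ agrees with $h_{\sigma^{-1}\theta}$ at the points with coordinates in that set. So $f\in\mathcal H$.

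There are exponentially many order types of $\theta$ over $E$, which proves the claim. The traces of $\mathcal H$ on $n$ given points are listed in the same way. Now guess, as in Step 2, how many samples of each type are sent to each listed step function. By invariance it suffices to apply Step 1 to the sets $U\subseteq\{1,\dots,nd\}^d\times\mathcal Y$ of size at most $n$. The counts needed for each $U$ are read off from the guess. ∎

Hoeffding's inequality, applied to the traces on the support, gives $m_{\mathcal H}(\epsilon,\delta,n)\le\lceil 2\epsilon^{-2}\ln(2|\mathcal Y|^n/\delta)\rceil$ for $\delta<1$. So bisection finds the sample complexity itself with polynomially many calls to the decision procedure.

## 3 Reduction of polynomial inequalities to learnability conditions

A *system* consists of an integer $m\ge1$, a set $Z$ of letters, a set $A$ of colors, and a family of *tests* $(B_j,c_j)$. Here $B_j\subseteq A$, and $c_j:Z\to\mathbb Q_{>0}$ is a cost function. The sets and the family may be infinite, but only finitely many cost values may occur.

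For a coloring $\chi:Z^m\to A$ of the words of length $m$, and a finitely supported $p:Z\to\mathbb R_{\ge0}$, put
$$F_B(p)=\sum_{S:\,\chi(S)\in B}p(S_1)\cdots p(S_m).$$
The coloring *passes* the test $(B,c)$ if $F_B(p)\le(c\cdot p)^m$ for all such $p$. A *solution* is a coloring that passes all tests.

We associate a learning problem with a system. First add two tests with $B=\emptyset$ and $c\equiv1/(2m)$, which every coloring passes. Choose an integer $\lambda$ and rationals $\delta,\eta>0$ such that
$$\delta=\lambda^{-m},\qquad \eta\le\delta/m,\qquad 2\le\lambda c_j(z)\le1/\eta\quad\text{for all }j,z.$$
In particular $\eta\le1/2$. The observations are the letters and one new point $s_j$ for each test. The hypotheses are the colors and two further hypotheses $g_j,b_j$ for each test. Their *gains* are as follows.

| | at $z\in Z$ | at $s_i$ |
|---|---|---|
| $a\in A$ | $0$ | $0$ if $a\in B_i$, otherwise $1$ |
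| $g_j$ | $0$ | $1$ if $i=j$, otherwise $0$ |
| $b_j$ | $1+\eta-\eta\lambda c_j(z)\in[0,1]$ | $1+\eta$ if $i=j$, otherwise $-1$ |

We allow finitely many additional *idle* hypotheses. These have gain either identically $0$, or in $[0,1]$ on $Z$ and $-1$ at every $s_i$. The loss is $(2-\text{gain})/3\in[0,1]$, and $\epsilon=1/3$. So a hypothesis is bad exactly when its mean gain is more than $1$ below the best one.

**Theorem 3.1.** *The system has a solution if and only if this learning problem has an $(m,1/3,\delta)$-learner for all finitely supported probabilities.*

*Proof.* For a probability $P$, let $p$ be its restriction to $Z$, and let $y_j=\sum_{i\ne j}P(s_i)$. The mean gain of $b_j$ is
$$1+\eta\bigl(1-\lambda c_j\cdot p-(1+2/\eta)y_j\bigr). \tag{3}$$

Let $\chi$ be a solution. Define $G=\chi$ on $Z^m$. On any other sample, output $g_i$, where $s_i$ is its first entry outside $Z$. All outputs have nonnegative gain, and only the $b_j$ can have mean gain above $1$. So $G$ can fail under $P$ only if, for some $j$,
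$$\lambda c_j\cdot p+(1+2/\eta)y_j<1.$$
This implies $P(s_j)>1/2$. All gains are at most $3/2$, so $g_j$ and the colors outside $B_j$ are not bad. The failure probability is therefore at most
$$F_{B_j}(p)+my_j\le\delta(\lambda c_j\cdot p)^m+\delta y_j/\eta\le\delta(\lambda c_j\cdot p+y_j/\eta)\le\delta .$$

Conversely, let $G$ be a learner, and fix $j$. Let $B_j^+$ consist of $B_j$, the idle hypotheses, and all $g_i,b_i$ with $i\ne j$. Take $p$ with $\lambda c_j\cdot p<1$, and complete it to a probability by putting the remaining mass, which exceeds $1/2$, on $s_j$. By (3), $b_j$ has mean gain above $1$. The members of $B_j^+$ have mean gain at most $0$, so they are bad. Hence the left side of
$$\sum_{S\in Z^m:\,G(S)\in B_j^+}p(S_1)\cdots p(S_m)\le(c_j\cdot p)^m \tag{4}$$
is at most $\lambda^{-m}$ whenever $c_j\cdot p<1/\lambda$. By homogeneity, (4) holds for all $p$.

Suppose $G(S)$ is not a color for some $S\in Z^m$. Then $G(S)\in B_j^+$ for one of the two added tests. Taking $p$ to be the type of $S$ in (4) gives $1\le2^{-m}$, which is false. So $G$ restricts to a coloring of $Z^m$, and by (4) this coloring is a solution. ∎

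Duplicating hypotheses does not affect the existence of a learner. Neither does duplicating observations: a learner can ignore which copy it sees, and a probability can be supported on one fixed copy of each.

For a finite system, let $\mathcal X$ be a single point and $\mathcal Y$ the set of pairs (hypothesis, observation). Let $L((h,w'),(h',w))$ be the loss of $h$ at $w$. With $\mathcal H=\mathcal Y^{\mathcal X}$ and $n=|\mathcal Y|$, this is an equivalent instance of the form in Theorem 2.1. It is computable in polynomial time when $m$ is in unary.

Two lemmas describe what tests can express.

**Lemma 3.2.** *Let $w:Z\to\mathbb Z$ be bounded, and put $c(z)=(m^m+1)^{w(z)}$. A coloring passes $(B,c)$ if and only if $\sum_iw(S_i)\ge0$ for every word $S$ with color in $B$.*

*Proof.* If the condition holds, then $F_B(p)\le\sum_S\prod_ic(S_i)p(S_i)=(c\cdot p)^m$. If $S$ violates it, take $p=1/c$ on the letters of $S$ and $p=0$ elsewhere. Then $F_B(p)\ge m^m+1>(c\cdot p)^m$. ∎

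Replacing $w$ by $mw-t$ expresses $\sum_iw(S_i)\ge t$. Thus we can *confine* a set of colors to the words whose types satisfy given integer linear equations and inequalities.

**Lemma 3.3.** *For $\nu_1,\dots,\nu_m\ge0$, consider the inequality*
$$m^m\Bigl(\prod_{j=1}^mt_j+y\sum_{i=1}^m\nu_i\prod_{j\ne i}t_j\Bigr)\le\Bigl(y+\sum_{j=1}^mt_j\Bigr)^m. \tag{5}$$
*If $\sum\nu_i\le1$, it holds for all $y,t_j\ge0$. If $\sum\nu_i>1$, it fails when all $t_j=1$ and $y>0$ is small.*

*Proof.* In the first case we may increase the $\nu_i$ until their sum is $1$. The left side is then a convex combination of the numbers $m^m(t_i+y)\prod_{j\ne i}t_j$, each of which is at most the right side by the inequality of arithmetic and geometric means. In the second case, compare $m^m(1+y\sum\nu_i)$ with $(m+y)^m=m^m(1+y+O(y^2))$. ∎

## 4 Computational complexity

Together with Theorem 3.1 and the remarks after it, the next result completes the proof of Theorem 2.1.

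**Theorem 4.1.** *Deciding whether a finite system has a solution is NEXP-hard, with $m$ in unary.*

*Proof.* *Step 1: a labeling problem on the cube.* The following problem is NEXP-complete [Babai, Fortnow and Lund 1991, oracle-3-satisfiability]. Given a Boolean formula $\Psi(z,v_1,v_2,v_3,\tau)$, with $z$ a bit string, $v_l\in\{0,1\}^s$ and $\tau\in\{0,1\}^3$, decide whether some $f:\{0,1\}^s\to\{0,1\}$ makes $\Psi$ true for all $z,v_1,v_2,v_3$ when $\tau_l=f(v_l)$. After conjoining the conditions $v_l=v_{l'}\Rightarrow\tau_l=\tau_{l'}$, we may ask instead for three functions, with $\tau_l=f_l(v_l)$.

Take a circuit of fan-in at most two that computes from $(z,v_1,v_2,v_3)$ the eight values of $\Psi$, one for each $\tau$. An *address* $u\in\{0,1\}^\kappa$, where $\kappa\ge2$, consists of $(z,v_1,v_2,v_3)$ and one bit per gate. Say that $\tau$ is *allowed* at $u$ if the bit of some gate is inconsistent with the bits of its inputs, or if the output bit for $\tau$ is $1$. The addresses at which $\tau$ is allowed form the union of a polynomial-size list $\mathcal Q_\tau$ of subcubes.

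For each $(z,v_1,v_2,v_3)$, exactly one choice of gate bits is consistent. So the instance is positive if and only if one can choose an allowed $\tau(u)$ at every address such that
$$\tau_l(u)=\tau_l(u')\quad\text{whenever $u,u'$ differ in a single coordinate, lying outside $v_l$}. \tag{6}$$

*Step 2: letters and colors.* Let $Z=\{*\}\cup(\{1,\dots,\kappa\}\times\{0,1\})$, $m=\kappa+1$ and $M=m!$. The *vertex words* of $u$ are the $M$ orderings of $*,(1,u_1),\dots,(\kappa,u_\kappa)$. An *$i$-edge* is a pair of addresses $u^0,u^1$ that differ only in coordinate $i$, where they equal $0$ and $1$. Its *words* are the $M$ orderings of $(i,0)$, $(i,1)$ and the letters $(j,u^0_j)$, $j\ne i$.

Every other word repeats a letter, or misses both $(i,0)$ and $(i,1)$ for some $i$. Vertex words and edge words do neither. Write $|u|$ for the number of ones in $u$. Using Lemma 3.2, we introduce the following colors.

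- For each letter, a color confined to the words that repeat it.
- For each $i$, a color confined to the words that miss both $(i,0)$ and $(i,1)$.
- For each $i$, a color $e_i$ confined to the words of $i$-edges.
- For $0\le r\le\kappa$, a *blank* $\beta_r$ confined to the vertex words with $|u|=r$.
- For each $\tau$, $Q\in\mathcal Q_\tau$ and $r$, a *mark* $(\tau,Q,r)$ confined to the vertex words with $u\in Q$ and $|u|=r$.

From now on we consider colorings that respect these confinements. Every word of an $i$-edge then has color $e_i$, and every vertex word has a blank or a mark. For a set $B$ of blanks and marks, let $N_B(u)$ count the vertex words of $u$ with color in $B$.

*Step 3: constraints along edges.* Given $i$, such a set $B$, and an integer $\rho\ge1$, fix $j_0\ne i$. Let $T(i,B,\rho)$ be the test $(B\cup\{e_i\},c)$ with
$$c(*)=\rho/M,\qquad c(j_0,0)=c(j_0,1)=M/m^m,\qquad c=1\text{ elsewhere}.$$
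We claim that it is passed if and only if
$$N_B(u^0)+N_B(u^1)\le\rho\quad\text{for every $i$-edge}. \tag{7}$$

Put $q(z)=c(z)p(z)$ and $y=q(*)$. Then $F_{B\cup\{e_i\}}(p)$ equals
$$m^m\sum_{i\text{-edges}}\ \prod_{j\ne i}q(j,u^0_j)\Bigl[q(i,0)q(i,1)+y\,\frac{N_B(u^0)q(i,0)+N_B(u^1)q(i,1)}{\rho}\Bigr].$$
Let $t_j=q(j,0)+q(j,1)$ for $j\ne i$. If some $t_j$ vanishes, so does this expression. Otherwise it is the left side of (5) in the $m$ variables $q(i,0)$, $q(i,1)$ and $t_j$, $j\neq i$. Two of the coefficients $\nu$ are the averages of $N_B(u^0)/\rho$ and $N_B(u^1)/\rho$ with weights $\prod_{j\ne i}q(j,u^0_j)/t_j$, and the others are $0$. The right side of (5) is $(c\cdot p)^m$.

So (7) implies that the test is passed, by Lemma 3.3. If an edge violates (7), take $q=1$ on its letters, $q(*)$ small and positive, and $q=0$ elsewhere. By the same lemma the test fails. This proves the claim.

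*Step 4: the reduction.* We add two families of tests.

- $T(1,\{\beta_r\},M-1)$ for every $r$. The ends of an edge have different values of $|u|$, so these tests say that every address has at least one marked word.
- $T(i,B_{l,\sigma},1)$ for $l\in\{1,2,3\}$, $\sigma\in\{0,1\}$ and every coordinate $i$ outside $v_l$. Here $B_{l,\sigma}$ is the set of marks $(\tau,Q,r)$ with $\tau_l+r\equiv\sigma\pmod 2$.

Marks at the two ends of an edge have values of $r$ of opposite parity. So they lie in the same $B_{l,\sigma}$ exactly when their values of $\tau_l$ differ.

Given a solution, pick one marked word at each address. The resulting labels are allowed, and they satisfy (6) by the second family of tests.

Conversely, given allowed labels satisfying (6), color one vertex word of each $u$ by $(\tau(u),Q,|u|)$, where $u\in Q\in\mathcal Q_{\tau(u)}$. Leave its other words blank, and color the remaining words in accordance with the confinements. By (7), all tests are passed.

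There are polynomially many letters, colors and tests, and all costs have polynomially many bits. ∎

## 5 Decidability with no bound on the support

An order class has polynomially many traces on $N$ points, since a trace is determined by the order type of $\theta$ over their coordinates. Hence $m_{\mathcal H}(\epsilon,\delta,\infty)$ is finite [Shalev-Shwartz and Ben-David 2014, Theorem 26.5 and Lemma 26.8].

Call $(\epsilon,\delta)$ *regular* if $m_{\mathcal H}(\epsilon-\eta,\delta-\eta,\infty)=m_{\mathcal H}(\epsilon,\delta,\infty)$ for some $\eta>0$. The sample complexity is monotone and integer valued. So on every compact segment of slope $1$ in the open positive quadrant, all but finitely many points are regular.

**Theorem 5.1.**

1. *There is an algorithm which, given an order class, a loss and rationals $\epsilon,\delta$, halts whenever $(\epsilon,\delta)$ is regular, and outputs $m_{\mathcal H}(\epsilon,\delta,\infty)$ whenever it halts.*
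2. *Given an order class on $\mathbb R^2$, a loss, $\delta$ and $m$, it is undecidable whether $m_{\mathcal H}(1/3,\delta,\infty)\le m$.*

*Proof of 1.* For $0<\eta<\min(\epsilon,\delta,1)$, put $n=n(m,\eta)=\lceil8(m+1)^2/\eta^3\rceil$. We claim that every $(m,\epsilon-\eta,\delta-\eta)$-learner $G$ for $\mathcal P_n$ is an $(m,\epsilon,\delta)$-learner for $\mathcal P_\infty$.

Let $P\in\mathcal P_\infty$, let $h^*$ be optimal for $P$, and let $\varphi$ be the failure probability of $G$ under $P$ at accuracy $\epsilon$. Draw $w_1,\dots,w_n$ independently from $P$, and let $P'\in\mathcal P_n$ be their empirical distribution. Draw independent uniform indices $i_1,\dots,i_m$, and put $S=(w_{i_1},\dots,w_{i_m})$. Given the $w_i$, the law of $S$ is $(P')^m$. So the event
$$\mathcal E_{P'}(G(S))-\mathcal E_{P'}(h^*)>\epsilon-\eta \tag{8}$$
has probability at most $\delta-\eta$.

The indices are distinct with probability at least $1-\eta/2$. Given distinct indices, $S$ has law $P^m$ and is independent of the other $w_i$. Condition also on $S$, and subtract from $\ell(G(S),\cdot)-\ell(h^*,\cdot)$ its $P$-mean. The resulting function is bounded by $2$ and has variance at most $1$. The sampled points contribute at most $2m/n\le\eta/2$ in absolute value to its $P'$-mean. By Chebyshev's inequality, the other points contribute more than $\eta/2$ in absolute value with probability at most $4/(n\eta^2)\le\eta/2$.

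Hence (8) has probability at least $(1-\eta/2)^2\varphi\ge\varphi-\eta$. This gives $\varphi\le\delta$ and proves the claim.

Using Theorem 2.1, search through all $m$, rational $\eta$ as above, and finite $n'$, until
$$m_{\mathcal H}(\epsilon-\eta,\delta-\eta,n(m,\eta))\le m\le m_{\mathcal H}(\epsilon,\delta,n').$$
Then output $m$. By the claim, this value is $m^*=m_{\mathcal H}(\epsilon,\delta,\infty)$.

At a regular point, the left inequality holds for $m=m^*$ and small $\eta$. The right one holds for $m=m^*$ and large $n'$. Otherwise, Step 3 of the proof of Theorem 2.1 would give an invariant $(m^*-1,\epsilon,\delta)$-learner for each $\mathcal P_{n'}$. There are finitely many invariant maps with this sample size, so one of them would work for all $n'$, a contradiction. ∎

For the second part we need a form of Hilbert's tenth problem. Write $[N]=\{1,\dots,N\}$.

**Lemma 5.2.** *From an integer polynomial $D$ in $N$ variables one can compute positive integers $r,R,\rho$ and a symmetric function $\omega:(\mathbb R\times[N])^r\to\{0,\dots,R\}$ with the following properties. The function $\omega$ depends only on the indices in $[N]$ and the equalities among its arguments. The polynomial $D$ has no zero in positive integers if and only if $\int\omega\,d\mu^r\le\rho$ for every finitely supported probability $\mu$.*

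*Proof.* For a finite probability vector $\pi$, put
$$b=\sum_x\pi_x^2,\qquad \xi=1/b\ge1,\qquad \Delta=\sum_x\pi_x^3-b^2=\sum_x\pi_x(\pi_x-b)^2 .$$
Let $k$ be the number of entries that are at least $b/2$. Then $1\le k\le2\xi$, and
$$|1-kb|\le\sum_{\pi_x\ge b/2}|\pi_x-b|+\sum_{\pi_x<b/2}\pi_x\le\frac2b\sum_x\pi_x|\pi_x-b|\le2\xi\sqrt\Delta .$$
Thus $|\xi-k|\le2\xi^2\sqrt\Delta$.

Take $N$ such vectors, with quantities $\xi_i,\Delta_i,k_i$, and put $V=\prod\xi_i$ and $e=\deg D$. Compute an integer $C$ such that, for all $V\ge1$, the partial derivatives of $D$ are bounded by $CV^e$ on $[0,2V]^N$. By the mean value theorem,
$$Q:=2D(\xi_1,\dots,\xi_N)^2+8C^2NV^{2e+4}\sum_i\Delta_i-1\ \ge\ D(k_1,\dots,k_N)^2-1 .$$
If $D$ has no zero in positive integers, then $Q\ge0$ always. If it has one, uniform vectors of the corresponding lengths give $Q=-1$.

Apply this to the conditional laws of $\mu$ on the sets $\mathbb R\times\{i\}$. Let $a_i,b_i,c_i$ be the sums of the first, second and third powers of the masses of $\mu$ on that set. Then $\xi_i=a_i^2/b_i$ and $\Delta_i=c_i/a_i^3-b_i^2/a_i^4$. Multiplying $Q$ by a large power of $\prod a_ib_i$ gives an integer polynomial $\tilde Q$ in the $a_i,b_i,c_i$ which vanishes if some $a_i=0$. It is homogeneous of some degree $r$ in the masses.

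Each monomial of $\tilde Q$ is, up to its coefficient, the probability of an event for $r$ independent draws. The event is that, in disjoint groups of one, two or three draws, the draws of each group coincide and have a prescribed index. Sum the indicators of these events with their coefficients, and over all permutations of the arguments. This gives a symmetric integer function $\omega'$ with mean $r!\,\tilde Q$. Take $\rho=1+\max|\omega'|$, $\omega=\rho-\omega'$ and $R=2\rho$. ∎

*Proof of Theorem 5.1, part 2.* Whether $D$ has a zero in positive integers is undecidable [Matiyasevich 1970]. We build a system that has a solution exactly when $D$ has no such zero, and then realize it by an order class.

*Step 1: the system.* Take $r,R,\rho,\omega$ from Lemma 5.2. Let $\Omega=\mathbb R^2\times[N]$, and extend $\omega$ to $\Omega^r$ by ignoring the second real coordinate. Let $Z=\Omega\cup\{*,z_0,\dots,z_R\}$ and $m=r+R+1$.

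The *profile* of a word records how many of its entries lie in $\Omega$, and the multiplicities of the other letters. The *full* profile has $r$ entries in $\Omega$ and each $z_j$ once. For $1\le i\le R$, *profile $i$* is the full profile with $z_i$ replaced by $*$. The colors are the following.

- An unconfined color $a$.
- For each profile other than these $R+1$, a color confined to it.
- The pairs $(i,U)$, where $1\le i\le R$ and $U\subset\Omega$ satisfies either $|U|<r$, or $|U|=r$ and $\omega(U)<i$.

For each $i$, finitely many tests confine the set of all colors $(i,U)$ to profile $i$. For each $z\in\Omega$, one more test forbids the letter $z$ in words whose color $(i,U)$ has $z\notin U$. It is given by Lemma 3.2 with $w=-\mathbf 1_{\{z\}}$.

These tests force the color $a$ on exactly two kinds of words: the full ones, and those of profile $i$ whose $r$ entries in $\Omega$ are distinct and have $\omega\ge i$. The last test is $(\{a\},c)$, with
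$$c(*)=\rho,\qquad c(z_0)=\frac{m!\,r^r}{r!\,m^m},\qquad c=1\text{ elsewhere}.$$
The system has a solution if and only if this test is passed when only the forced words have color $a$.

For such a coloring, $F_{\{a\}}(p)=0$ if $p(\Omega)=0$. Otherwise let $\mu$ be the normalized restriction of $p$ to $\Omega$, and put $t=p(\Omega)/r$ and $q(z)=c(z)p(z)$. Let $\pi_i$ be the probability that $r$ draws from $\mu$ are distinct and have $\omega\ge i$. Then
$$F_{\{a\}}(p)=m^m\,t^r\,q(z_0)\Bigl[\prod_{j=1}^Rq(z_j)+q(*)\sum_{i=1}^R\frac{\pi_i}{\rho}\prod_{1\le j\le R,\ j\ne i}q(z_j)\Bigr].$$
Apply Lemma 3.3 with $r$ of the variables equal to $t$. The test is passed if and only if, for every finitely supported $\mu$,
$$\sum_i\pi_i=\int\omega\cdot\mathbf 1\{\text{the draws are distinct}\}\,d\mu^r\le\rho .$$
The indicator can be dropped from this condition. Indeed $\omega\ge0$, and spreading each atom along the second real coordinate makes repetitions arbitrarily unlikely without changing $\int\omega\,d\mu^r$. By Lemma 5.2, the system has a solution exactly when $D$ has no zero in positive integers.

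*Step 2: the order class.* In the learning problem of Theorem 3.1, the observations are two copies of $\Omega$ (the letters $z$ and the points $s_z$) and finitely many other points. Replace each of the latter by a copy of $\mathbb R^2$ of duplicates. The observations then form a set $\mathbb R^2\times T$ with $T$ finite.

Let $\Gamma$ be the finite set of gain values. Put $\mathcal Y=\Gamma^T\times T$ and $L((\gamma,\tau'),(\gamma',\tau))=(2-\gamma_\tau)/3$. A hypothesis is represented by the function sending $x$ to its vector of gains at the points $(x,\tau)$, paired with a fixed element of $T$. Up to duplicated observations, this is the same problem.

Each hypothesis is specified by finite data and at most $r$ points of $\mathbb R^2$. Its value at $x$, and the condition $\omega(U)<i$, are determined by equalities of coordinates. So the hypotheses form a family $\{h_\theta\}$ whose circuit is computable from $D$. Parameters that specify no hypothesis are sent to the color $a$.

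It remains to determine the closure of this family. Apart from finitely many hypotheses, it consists of the colors $(i,U)$ for each $i$, the $g_z$, and the $b_z$. Each of these subfamilies is the image of a family of subsets of $\Omega$ under a continuous map defined on the compact space $\{0,1\}^\Omega$. Its closure is therefore the image of the closure of that family of subsets.

For the colors $(i,U)$, the family of sets $U$ is closed, since its members have at most $r$ elements and all their subsets are members. For the $g_z$ and the $b_z$, it is the family of singletons, whose closure adds only $\emptyset$. The two added hypotheses are idle: the first has gain $0$, and the second has gain in $[0,1]$ on $Z$ and $-1$ at every $s_j$.

Theorem 3.1 therefore applies to the order class $\mathcal H$. It gives $m_{\mathcal H}(1/3,\delta,\infty)\le m$ if and only if $D$ has no zero in positive integers. ∎

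## 6 Discussion and conclusions

In [Gandolfi 2020] the passage from finite to infinite $\mathcal X$ is made by relabeling each possible support. A learner does not know the support, so a further argument is needed. Step 3 of the proof of Theorem 2.1 provides it for our classes. Some assumption on $\mathcal H$ is necessary: for EMX on $[0,1]$, bounding the support does not remove the dependence on set theory. This is implicit in the argument of [Ben-David et al. 2019].

**Proposition 6.1.** *Let $\mathcal H$ consist of the indicators of finite subsets of $[0,1]$, with $\mathcal Y=\{0,1\}$ and $L(y',y)=1-y'$. If ZFC is consistent, there is an $m_0$ such that the statement $m_{\mathcal H}(1/3,1/3,2m_0)\le m_0$ is independent of ZFC.*

*Proof.* Under the continuum hypothesis there is an $(m_0,1/3,1/3)$-learner for $\mathcal P_\infty$, with $m_0$ an absolute constant [Ben-David et al. 2019].

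Assume instead $2^{\aleph_0}\ge\aleph_{2m_0-1}$, which is also consistent. Let $G$ be any map from samples of size $m_0$, all labeled $0$, to finite sets. For $|T|=2m_0-1$, put $\Phi(T)=\bigcup_{S\in T^{m_0}}G(S)$, a finite set. Kuratowski's free set theorem [Kuratowski 1951] gives a set $U$ of size $2m_0$ with $u\notin\Phi(U\setminus\{u\})$ for all $u\in U$. Thus for $S\in U^{m_0}$, the set $G(S)$ contains no point of $U$ outside $S$. Under the uniform probability on $U$, its excess loss is always at least $1/2$. ∎

Our lower bounds concern deterministic learners and general losses, which is the setting of [Gandolfi 2020]. They use losses built for the purpose and exponentially small $\delta$. We do not know whether they hold for the zero-one loss, or for randomized learners.

In conclusion, exact sample complexity with bounded support is NEXP-complete, and passing from finite classes to order classes does not make it harder. Without a bound on the support, the sample complexity of an order class can still be computed at every regular point. It cannot be computed everywhere, so there is no computable bound on the size of the supports needed to determine it.

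## References

[Acevedo et al. 2023] J. Acevedo, G. Blekherman, S. Debus, C. Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512.

[Alon et al. 2019] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[Asilis et al. 2024] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Transductive learning is compact. arXiv:2402.10360.

[Babai, Fortnow and Lund 1991] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. Computational Complexity 1, 3–40.

[Ben-David et al. 2019] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. Learnability can be undecidable. Nature Machine Intelligence 1, 44–48.

[Ben-David et al. 2026] S. Ben-David, F. Mansouri, A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737.

[Bodirsky and Pinsker 2011] M. Bodirsky, M. Pinsker. Reducts of Ramsey structures. arXiv:1105.6073.

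[Caro 2021] M. C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382.

[Gandolfi 2020] A. Gandolfi. Decidability of sample complexity of PAC learning in finite setting. arXiv:2002.11519.

[Hanneke 2016] S. Hanneke. The optimal sample complexity of PAC learning. JMLR 17, 1–15.

[Hatami and Norin 2011] H. Hatami, S. Norin. Undecidability of linear inequalities in graph homomorphism densities. J. Amer. Math. Soc. 24, 547–565.

[Klin et al. 2015] B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. LICS 2015.

[Kuratowski 1951] K. Kuratowski. Sur une caractérisation des alephs. Fund. Math. 38, 14–17.

[Mathiasen et al. 2026] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.

[Matiyasevich 1970] Yu. Matiyasevich. Enumerable sets are Diophantine. Soviet Math. Doklady 11, 354–358.

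[Motzkin and Straus 1965] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. 17, 533–540.

[Papadimitriou and Yannakakis 1996] C. H. Papadimitriou, M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. J. Comput. System Sci. 53, 161–170.

[Renegar 1992] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput. 13, 255–299.

[Shalev-Shwartz and Ben-David 2014] S. Shalev-Shwartz, S. Ben-David. Understanding Machine Learning. Cambridge University Press.

[Sterkenburg 2022] T. F. Sterkenburg. On characterizations of learnability with computable learners. arXiv:2202.05041.
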